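\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage[numbers,sort,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\Cands}{\mathcal{C}}
\newcommand{\Slots}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mh}{\hat{M}}

\title{Ranking with Slot Constraints: A Proof by Moving One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $(1-1/e)$ guarantee for MatchRank, the algorithm of Guo, Wang, Thymes and Joachims for ranking with slot constraints. The proof needs no augmenting paths, matroids or submodularity. Its combinatorial step moves a single edge of a matching, and the only result it cites is Hoeffding's inequality, applied once. The original statement needs one correction: its term $O(k\ln k)$ comes from a miscount of the $k$-subsets of $c$ candidates, and the statement is false if the hidden constant is independent of $c$. We prove the guarantee with $\ln\binom{c}{k}$ in place of this term. We also show that this implies the original bound on every range of $c$ and $k$ where that bound is true.
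\end{abstract}

\section{Introduction}

A reviewer who reads applications in ranked order often has specific openings to fill. Guo et al.~\cite{guo} model this task with $c$ candidates, $s$ slots, and a random bipartite graph that says who is relevant for which slot. The value $M(X)$ of a shortlist $X$ is the expected number of slots it can fill, and their MatchRank algorithm ranks greedily by an estimate of $M$ from $n$ sampled graphs. Their main theorem compares the top $k$ candidates $X_k$ with a best $k$-set $X_k^*$. It asserts that for $0<\delta<1/2$, with probability $1-\delta$,
\begin{equation}\label{eq:original}
M(X_k)\ \ge\ \Bigl(1-\frac1e\Bigr)M(X_k^*)-2s\sqrt{\frac{L+\ln(2/\delta)}{2n}},
\end{equation}
where $L=O(k\ln k)$.

Most of the work in their proof goes into showing that matching size is submodular. The obstacle is that making room for a new candidate can force a long chain of reassignments. We avoid such chains by choosing the right matching to start from. Among the maximum matchings of the current shortlist, take one that agrees as much as possible with a maximum matching of $X_k^*$. Every slot filled only by the second matching can then be filled in the first without reassigning anyone. Counting these slots gives the inequality that drives the greedy algorithm. The complete proof, including the greedy analysis, is in Section~\ref{sec:proof}.

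We depart from the printed statement in one respect. In \cite{guo}, $L$ is the logarithm of the number of candidate sets of size $k$, and this number is given as $k!$ when it is $\binom ck$. We prove \eqref{eq:original} with $L=\ln\binom ck$, for arbitrary relevance distributions and with no loss in the other terms. A separate counterexample, which the proof does not use, shows that the change is unavoidable.

\section{Related Work}

We describe the known routes to the guarantee and what we take from them.

\textbf{The original proof} \cite{guo} establishes submodularity of matching size by a case analysis that uses Berge's augmenting-path theorem. It extends this property to the sample average, invokes the greedy theorem of Nemhauser, Wolsey and Fisher \cite{nwf}, and bounds two sampling errors separately. Our comments on \cite{guo} refer to the arXiv text of October 2023.

\textbf{Transversal matroids} offer a route by citation. Matching size is the rank function of a matroid, by a theorem of Edmonds and Fulkerson \cite{ef}. Written out, this route first proves the exchange axiom, usually with alternating paths. It then derives submodularity of the rank, and then telescopes to compare a set with the marginal gains of its elements. One can also reach submodularity through K\"onig's theorem or the rank of a generic matrix; see \cite{schrijver} for background. The inequality in our Lemma~\ref{lem:gain} is therefore known. What we offer is a direct proof of it that replaces all of these steps. Choosing an optimum with the largest overlap with another solution is itself a standard device, familiar from exchange arguments for spanning trees.

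\textbf{Greedy maximization from samples} supplies the remaining ideas. The recursion that produces $1-1/e$ is that of \cite{nwf}. Karimi et al.~\cite[Proposition~3]{karimi} give a sample bound for general monotone submodular objectives that already has the dependence $k\ln c$. Ruling out each bad solution by a tail bound on its difference from an optimal one is a technique from sample average approximation \cite{ksh}. Kehne \cite{kehne} proves a sample lower bound for maximum coverage by hiding one good set in each of $k$ parts of the universe. Our counterexample has the same design.

\section{Problem Setting}

We use the model of \cite{guo}. Let $\Cands$ be a set of $c$ candidates and $\Slots$ a set of $s\ge1$ slots. A relevance matrix $R\in\{0,1\}^{\Cands\times\Slots}$ has an \emph{edge} $(C,S)$ wherever its entry is $1$. A \emph{matching of} $X\subseteq\Cands$ is a set of edges in $X\times\Slots$, no two of which share a candidate or a slot. The following example shows why it matters which maximum matching we look at.

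\begin{example}[Choosing the Matching]
Let $C_1$ be relevant for $S_1$ and $S_2$, and let $C_2$ be relevant only for $S_1$. The maximum matching of $\{C_1,C_2\}$ is $B=\{(C_1,S_2),(C_2,S_1)\}$. The shortlist $\{C_1\}$ has two maximum matchings. The matching $\{(C_1,S_1)\}$ blocks $C_2$. The matching $\{(C_1,S_2)\}$, which agrees with $B$, accepts $C_2$ as it stands.
\end{example}

\subsection{Ranking Objective}

Write $r_R(X)$ for the largest size of a matching of $X$, which is called $\mathrm{MBM}(X,\Slots|R)$ in \cite{guo}. By definition, $r_R(\emptyset)=0$, $r_R(X)\le s$, and adding a candidate never decreases $r_R$. The matrix $R$ follows an arbitrary distribution $P$, whose entries may be dependent. Given independent samples $R_1,\dots,R_n$ from $P$, the objective and its estimate are
\[
M(X)=\E_{R\sim P}\bigl[r_R(X)\bigr],
\qquad
\Mh(X)=\frac1n\sum_{i=1}^n r_{R_i}(X).
\]
For each $k$, fix a set $X_k^*$ that maximizes $M$ among the sets of size $k$. This set does not depend on the samples.

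\subsection{MatchRank Algorithm}

Algorithm~\ref{alg:matchrank} restates MatchRank. Our results hold for every way of breaking ties.

\begin{algorithm}[ht]
\caption{MatchRank \cite{guo}}\label{alg:matchrank}
\begin{algorithmic}
\State $X_0\gets\emptyset$
\For{$j=0,\dots,c-1$}
  \State choose $C\in\Cands\setminus X_j$ that maximizes $\Mh(X_j\cup\{C\})$
  \State put $C$ in position $j+1$, and set $X_{j+1}\gets X_j\cup\{C\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

We first state the guarantee, and then compare it with the original.

\begin{theorem}\label{thm:main}
Let $1\le k\le c$ and $0<\delta<1$. For every distribution $P$, with probability at least $1-\delta$ over the $n$ samples, the top-$k$ set of MatchRank satisfies
\[
M(X_k)\ \ge\ \Bigl(1-\frac1e\Bigr)M(X_k^*)-2s\sqrt{\frac{\ln\binom ck+\ln(1/\delta)}{2n}}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. Moving one edge shows that each greedy step closes a $1/k$ fraction of the estimated gap to $X_k^*$. One tail bound then shows that no poor set is likely to look that good on the samples.

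Since $\ln\binom ck\le k\ln c$, Theorem~\ref{thm:main} gives \eqref{eq:original} with $L=O(k\ln k)$ whenever $c$ is bounded by a polynomial in $k$. It also does so if the hidden constant may depend on $c$. (At $k=1$ we read $O(k\ln k)$ as $O(1)$.) For larger candidate pools, the term $\ln\binom ck$ is necessary up to a constant factor.

\begin{proposition}\label{prop:necessary}
Let $c\ge(6k)^{56}$ and $s=1$. Suppose that $L$ is a number such that, for all $P$, $n$ and $0<\delta<1/2$, inequality \eqref{eq:original} holds with probability at least $1-\delta$. Then $L\ge\frac1{600}\ln\binom ck$.
\end{proposition}

The proof is in Section~\ref{sec:necessary}. Letting $c$ grow shows that no function of $k$ alone can serve as $L$. The proposition also shows that Theorem~\ref{thm:main} gives up nothing. Suppose the original statement holds, with a uniform constant, on some family of pairs $(c,k)$. Then $\ln\binom ck=O(k\ln k)$ on that family, by Proposition~\ref{prop:necessary} when $c\ge(6k)^{56}$ and by $\ln\binom ck\le56k\ln(6k)$ otherwise. Hence Theorem~\ref{thm:main} implies the original statement on that family.

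\section{Extensions and Future Work}

The guarantee can be made to hold for all prefixes at once. Apply Theorem~\ref{thm:main} to each $k$ with failure probability $\delta/(2\cdot k!)$. These probabilities sum to less than $\delta$, and $k!\binom ck\le c^k$. So with probability at least $1-\delta$, inequality \eqref{eq:original} holds for every $k$ simultaneously with $L=k\ln c$. In all of these guarantees one may also replace $s$ by $\min\{k,s\}$, since the proof uses $s$ only to bound the matching size of a $k$-set.

Guo et al.\ also propose real-valued relevances. Our argument does not cover them, because moving an edge can change the weight of a matching. We leave open whether that case has an equally direct proof.

\section{Conclusion}

The MatchRank guarantee follows from one edge move, the greedy recursion and one tail bound. Its sampling term must grow with the number of candidates, and $\ln\binom ck$ is the right order for large candidate pools.

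\begin{thebibliography}{9}

\bibitem{ef}
J.~Edmonds and D.~R. Fulkerson.
Transversals and matroid partition.
\emph{J. Res. Nat. Bur. Standards Sect. B}, 69B:147--153, 1965.

\bibitem{guo}
W.~Guo, A.~Wang, B.~Thymes, and T.~Joachims.
Ranking with slot constraints.
arXiv:2310.17870, 2023. A later version appeared at KDD 2024.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{karimi}
M.~R. Karimi, M.~Lucic, H.~Hassani, and A.~Krause.
Stochastic submodular maximization: The case of coverage functions.
In \emph{NIPS}, 2017. arXiv:1711.01566.

\bibitem{kehne}
G.~Kehne.
Proportionality from sampled approvals.
arXiv:2606.10446, 2026.

\bibitem{ksh}
A.~J. Kleywegt, A.~Shapiro, and T.~Homem-de-Mello.
The sample average approximation method for stochastic discrete optimization.
\emph{SIAM J. Optim.}, 12(2):479--502, 2002.

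\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Math. Programming}, 14:265--294, 1978.

\bibitem{schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\end{thebibliography}

\appendix

\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need one fact about matchings.

\begin{lemma}\label{lem:gain}
For every relevance matrix $R$ and all $X,Y\subseteq\Cands$,
\[
r_R(Y)-r_R(X)\ \le\ \sum_{C\in Y}\bigl(r_R(X\cup\{C\})-r_R(X)\bigr).
\]
\end{lemma}

\begin{proof}
Choose maximum matchings $A$ of $X$ and $B$ of $Y$ that share as many edges as possible. At least $|B|-|A|$ edges $(C,S)\in B$ end in a slot that $A$ leaves empty. For each such edge, $A$ does not use $C$ either. Otherwise, moving $C$ to $S$ would keep $A$ a maximum matching of $X$ while trading an edge outside $B$ for an edge of $B$. So $A\cup\{(C,S)\}$ is a matching of $X\cup\{C\}$. Thus at least $|B|-|A|$ terms of the sum are at least $1$, and no term is negative.
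\end{proof}

We also use Hoeffding's inequality \cite[Theorem~2]{hoeffding}: the average of $n$ independent random variables with values in $[-s,s]$ exceeds its mean by $\epsilon>0$ or more with probability at most $\exp(-n\epsilon^2/(2s^2))$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Y=X_k^*$ and $\alpha=1-1/e$, and let $\epsilon$ be the term subtracted in the theorem. For $0\le j<k$, averaging Lemma~\ref{lem:gain} over the samples gives
\[
\Mh(Y)-\Mh(X_j)
\ \le\ \sum_{C\in Y}\bigl(\Mh(X_j\cup\{C\})-\Mh(X_j)\bigr)
\ \le\ k\bigl(\Mh(X_{j+1})-\Mh(X_j)\bigr),
\]
since no candidate gains more than the greedy choice. So the gap $g_j=\Mh(Y)-\Mh(X_j)$ satisfies $g_{j+1}\le(1-1/k)g_j$. Hence $g_k\le(1-1/k)^k g_0\le\Mh(Y)/e$, which says that
\begin{equation}\label{eq:empirical}
\Mh(X_k)-\alpha\Mh(Y)\ \ge\ 0.
\end{equation}

Call a $k$-set $X$ \emph{bad} if $M(X)-\alpha M(Y)<-\epsilon$. For a fixed bad set, $\Mh(X)-\alpha\Mh(Y)$ is the average of the $n$ independent variables $r_{R_i}(X)-\alpha r_{R_i}(Y)\in[-s,s]$, and its mean is below $-\epsilon$. By Hoeffding's inequality, it is nonnegative with probability at most $\exp(-n\epsilon^2/(2s^2))=\delta/\binom ck$. There are at most $\binom ck$ bad sets, so with probability at least $1-\delta$ it is negative for all of them. In that event, \eqref{eq:empirical} shows that $X_k$ is not bad.
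\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{sec:necessary}

This section serves only to justify the correction to the original statement. The idea is that a large pool contains weak candidates who look flawless on the samples.

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $t=\lfloor\log_{200}(c/k)\rfloor$ and $n=kt$. Since $c/k\ge200\,(6k)^{53}$ and $\ln200<5.3$, we have $t\ge10\ln(6k)$, and in particular $t\ge18$.

\emph{The instance.} Split the candidates into $k$ groups, each of size at least $200^t\ge1+t\,100^t$. In each group, call one candidate \emph{strong} and the others \emph{weak}. To draw $R$, pick a group uniformly at random. Its members are independently relevant for the single slot, the strong one with probability $0.9$ and each weak one with probability $0.1$. Nobody outside the group is relevant. The $k$ strong candidates together have value $0.9$, while a set with one weak candidate from each group has value $0.1$.

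\emph{The samples.} Call a candidate \emph{flawless} if it is relevant in every sample that picks its group. Fix a group, and let $N$ be the number of samples that pick it. For $z\ge0$,
\[
\E[z^N]=\Bigl(1+\frac{z-1}{k}\Bigr)^{kt}\le e^{(z-1)t}.
\]
Taking $z=0.9$, the strong candidate is flawless with probability at most $e^{-t/10}$. Taking $z=2$, Markov's inequality gives $\Pr(N>2t)\le(e/4)^t$. Given any value $N\le2t$, the probability that no weak candidate is flawless is at most $(1-100^{-t})^{t\,100^t}\le e^{-t}$. Summed over the groups, these three bounds total at most $3ke^{-t/10}\le1/2$. So with probability at least $1/2$, every group has a flawless weak candidate and no strong candidate is flawless. In this event every group has $N\ge1$, as otherwise its strong candidate would be vacuously flawless.

\emph{The ranking.} Assume this event, and suppose that $X_j$ consists of flawless weak candidates from $j<k$ different groups. Further members of these groups add nothing to $\Mh$. In any other group, the flawless candidates add $N/n>0$ and the rest add strictly less. So MatchRank next picks a flawless weak candidate from a new group. By induction, $M(X_k)=0.1$.

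\emph{The bound.} For $\delta=0.4$, inequality \eqref{eq:original} holds with probability at least $0.6$, so it holds at some outcome in this event. Therefore
\[
2\sqrt{\frac{L+\ln5}{2kt}}\ \ge\ 0.9\Bigl(1-\frac1e\Bigr)-0.1\ >\ 0.46.
\]
This gives $L>kt/10-\ln5>kt/100$, because $kt\ge18$. Finally,
\[
\ln\binom ck\ \le\ k\ln(ec/k)\ \le\ k\bigl(1+5.3(t+1)\bigr)\ \le\ 6kt\ <\ 600L.\qedhere
\]
\end{proof}

\end{document}
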